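\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[text={16cm,24cm}]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prob}{\mathbf{P}}

\title[Percolation games via random colourings]{Percolation games on edge-weighted Galton-Watson trees: a short proof of the fixed point characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let the edges of a Galton-Watson tree carry i.i.d.\ weights in $\{-1,0,1\}$. Two players alternately move a token away from the root, each adding the weights she traverses to her own capital. A player wins if her capital reaches $\kappa$, and loses if it reaches $0$ or if she cannot move. Karmakar, Podder, Roy and Sadhukhan proved that the first player's probabilities of losing and of not winning, indexed by the two initial capitals, form the least and the greatest fixed point of an explicit matrix-valued function. We give a short proof of their theorem, for every $\kappa\geqslant 2$, every offspring distribution on $\mathbb{N}_0$ and every weight distribution on $\{-1,0,1\}$. Each fixed point yields a random colouring of the tree, and the colouring hands one of the players a strategy with which she cannot lose. The argument needs no truncated games, no monotonicity or continuity of the function, and no fixed point theorem.
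\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Give the edges of a rooted Galton-Watson tree independent weights, equal to $a\in\{-1,0,1\}$ with probability $p_a$. Two players, who see the whole weighted tree, alternately move a token from a vertex to one of its children. The weight of the edge used is added to the mover's capital. Reaching the capital $\kappa$ wins, while reaching the capital $0$, or being left without a move, loses. On an infinite tree it may happen that neither player can force a win, and the game is then a draw. This is the \emph{weighted-tree-percolation game} of Karmakar, Podder, Roy and Sadhukhan \cite{KPRS}.

Their principal result, \cite[Theorem 4.1]{KPRS}, identifies the first player's probabilities of losing and of not winning with the least and the greatest fixed point of a function $h$ on $(\kappa-1)\times(\kappa-1)$ matrices. In particular, all the draw probabilities vanish exactly when $h$ has only one fixed point. The proof follows the method of Holroyd and Martin \cite{HM}. One introduces games truncated after $n$ moves and shows, by a compactness lemma, that their outcome probabilities converge to the true ones. One then passes to the limit in a recurrence by continuity, and compares the iterates with an arbitrary fixed point by monotonicity.

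We prove the whole theorem, restated as Theorem~\ref{thm:main}, without this approximation scheme. The idea is that \emph{every} fixed point $X$ of $h$ is itself the probability of an event. It is the probability that the root is red in a random red-blue colouring in which, apart from the vertices where a capital ends the game, a vertex is red exactly when it has no red child. A player who can move to a red vertex can keep doing so, and never loses. Hence
\begin{equation}\label{eq:sandwich}
\{\text{the first player loses}\}\subseteq\{\text{the root is red}\}\subseteq\{\text{the first player does not win}\},
\end{equation}
and taking probabilities gives both bounds on $X$ at once. The rest of the theorem comes from looking at the first move. The only computation is that of the probability that a vertex has no red child.

\subsection{Organization of the rest of the paper}
In \S\ref{sec:literature} we discuss earlier work and the origin of our ingredients. The game is defined in \S\ref{sec:model}, and the theorem is stated in \S\ref{sec:main}. The proof occupies \S\ref{sec:proofs}: \S\ref{subsec:prelim} relates colourings to strategies, \S\ref{subsec:recurrence} derives the recurrence relations, and \S\ref{subsec:proof} constructs the random colouring and concludes.

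\section{Literature review and motivation for the proof}\label{sec:literature}

The closest predecessor of \cite{KPRS} is \cite[Theorem 1]{HM}, which treats unweighted trees, so that the fixed points are numbers. Its proof, through \cite[Proposition 7 and Corollary 8]{HM}, is the one outlined above. It is also noted in \cite[Corollary 9]{HM} that the fixed point equations, as opposed to the extremality of their solutions, follow directly from the first move. Our Lemma~\ref{lem:recurrence} is that observation for the weighted game. Analogous characterizations are known for multi-type trees \cite{Podder}, for moves that jump several generations \cite{PB}, and for percolation games without capitals \cite{KPRS0}. In adapting the method of \cite{HM}, the authors of \cite{KPRS} also use the monotonicity of the outcome in the capitals, multinomial expansions and Brouwer's theorem. None of these is needed here.

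Our route to extremality combines two known ideas. The first is that of a \emph{kernel} of a directed graph, a set containing a vertex if and only if it contains none of its out-neighbours. Kernels go back to von Neumann and Morgenstern \cite{vNM}, and the strategy of always moving into a kernel is classical; see Fraenkel \cite{Fraenkel} for games with draws. Lemma~\ref{lem:strategy} is this strategy.

The second idea is that a solution of a distributional recursion can be realized by a consistent random labelling of the whole tree. This is the invariant recursive tree process of Aldous and Bandyopadhyay \cite[Lemma 6]{AB}, and the random state tree of Johnson, Podder and Skerman \cite[Propositions 1.5 and 2.1]{JPS}, who show that it is a multi-type branching process. Lemma~\ref{lem:colouring} is a version of their construction that has period two and keeps track of the capitals. In a similar spirit, Holroyd, Marcovici and Martin \cite{HMM} deduce the existence of draws on certain lattices from the non-uniqueness of hard-core Gibbs distributions.

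Our contribution is the observation that these two ideas together replace the approximation scheme. We prove the versions we need in full.

\section{Model description}\label{sec:model}

\subsection{The game on a deterministic edge-weighted tree}
Fix an integer $\kappa\geqslant2$ and put $I=\{1,\ldots,\kappa-1\}$. Let $t$ be a locally finite rooted tree with edge-weights in $\{-1,0,1\}$, and let $i,j\in I$. In the game $\mathcal{G}(i,j,t)$ the token starts at the root, the players $P_1$ and $P_2$ hold the capitals $i$ and $j$, and $P_1$ moves first. A move takes the token to a child of its current vertex and adds the weight of that edge to the mover's capital. If this capital becomes $\kappa$ the mover wins at once, and if it becomes $0$ she loses at once. Otherwise the turn passes to her opponent. A player whose turn comes at a leaf loses, and an infinite play is won by nobody. Thus a move that bankrupts the mover loses even if it ends at a leaf, in agreement with the boundary values used in \cite{KPRS}.

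We say that \emph{$P_1$ wins} the game if she has a winning strategy, that \emph{$P_1$ loses} it if $P_2$ has one, and that it is a \emph{draw} otherwise.

\subsection{The game on a random edge-weighted tree}
Let $T$ be a Galton-Watson tree whose offspring distribution $\chi$ on $\mathbb{N}_0=\{0,1,2,\ldots\}$ has generating function $G(x)=\sum_{m\geqslant0}\chi(m)x^m$. Its edges independently receive the weight $a\in\{-1,0,1\}$ with probability $p_a$, where $p_{-1}+p_0+p_1=1$. Let $w_{i,j}$, $\ell_{i,j}$ and $d_{i,j}=1-w_{i,j}-\ell_{i,j}$ be the probabilities that $\mathcal{G}(i,j,T)$ is a win for $P_1$, a loss for $P_1$ and a draw.\footnote{These outcomes are measurable. By K\"onig's lemma a winning strategy allows only finitely many plays, so the set of trees on which a given player has one is a countable union of events that depend on finitely many generations. This is needed to state the theorem, and the proof makes no other use of K\"onig's lemma.}

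\section{Main result of this paper}\label{sec:main}

All matrices have their rows and columns indexed by $I$. Let $\mathcal{S}$ be the set of matrices with entries in $[0,1]$, and let $\preceq$ be the entrywise order. Put $L=(\ell_{i,j})$ and $W=(w_{i,j})$. Let $\mathbf{1}$ be the all-ones column vector, $\mathbf{e}_1$ the first coordinate vector, and $J=\mathbf{1}\mathbf{1}^{\top}$. Let $P_{k,m}=p_{m-k}$ if $|m-k|\leqslant1$, and $P_{k,m}=0$ otherwise. Finally, let $f:\mathcal{S}\to\mathcal{S}$ apply $G$ to every entry, and for $X\in\mathcal{S}$ set
\begin{align*}
g(X)&=f\left[p_{-1}\mathbf{e}_1\mathbf{1}^{\top}+P\left(J-X^{\top}\right)\right],\\
h(X)&=f\left[p_{-1}\mathbf{e}_1\mathbf{1}^{\top}+P\left\{J-f\left(p_{-1}\mathbf{1}\mathbf{e}_1^{\top}+(J-X)P^{\top}\right)\right\}\right].
\end{align*}

\begin{theorem}[{\cite[Theorem 4.1]{KPRS}}]\label{thm:main}
For every $\kappa\geqslant2$, every offspring distribution $\chi$ on $\mathbb{N}_0$ and every probability vector $(p_{-1},p_0,p_1)$, the following hold.
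\begin{enumerate}[(i)]
\item\label{part:fixed} Both $L$ and $J-W$ are fixed points of $h$.
\item\label{part:extreme} Every fixed point $X\in\mathcal{S}$ of $h$ satisfies $L\preceq X\preceq J-W$.
\item\label{part:draw} We have $d_{i,j}=0$ for all $i,j\in I$ if and only if $h$ has a unique fixed point in $\mathcal{S}$.
\item\label{part:g} If $h$ has a unique fixed point in $\mathcal{S}$, or if $f$ has, then so has $g$, and the fixed point of $g$ equals both $L$ and $J-W$.
\end{enumerate}
\end{theorem}

\begin{remark}
The hypothesis of \ref{part:g} is printed with $f$ in \cite{KPRS}, whereas the proof there concerns $h$. We cover both readings. The other results of \cite{KPRS}, such as those on the duration of the game, are not the subject of this paper.
\end{remark}

\section{Formal proofs}\label{sec:proofs}

\subsection{Notation and a preliminary observation}\label{subsec:prelim}
Fix the initial capitals $i,j\in I$. Only one path leads from the root to a given vertex, so a vertex that can be reached in play has a well-defined \emph{state}: the capital of the player whose turn it is there, followed by that of her opponent. The root has state $(i,j)$. If a vertex has state $(k,m)\in I^2$, then its child along an edge of weight $a$ has state $(m,k+a)$.

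Call a vertex \emph{active} if its state is in $I^2$, and \emph{terminal} if its state is $(m,0)$ or $(m,\kappa)$ for some $m\in I$. The player whose turn it would be has won in state $(m,0)$ and has lost in state $(m,\kappa)$. Deleting the descendants of all terminal vertices from $t$ leaves the \emph{game tree} $t_{i,j}$, which determines the outcome of $\mathcal{G}(i,j,t)$.

A red-blue colouring of the game tree is \emph{consistent} if vertices in state $(m,0)$ are blue, vertices in state $(m,\kappa)$ are red, and an active vertex is red exactly when it has no red child.

\begin{lemma}\label{lem:strategy}
Suppose that $t_{i,j}$ is coloured consistently. If the root is blue, then $P_1$ does not lose $\mathcal{G}(i,j,t)$. If the root is red, then $P_1$ does not win it.
\end{lemma}

\begin{proof}
Consider a player whose turn comes at a blue vertex. If the vertex is terminal, she has won. Otherwise it has a red child, and she moves there. If that child is terminal or a leaf, she has won. Otherwise every reply of her opponent returns the token to a blue vertex. Playing in this way she never loses, so her opponent has no winning strategy.

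If the root is blue, apply this to $P_1$. If it is red, then $P_1$ either cannot move or must move to a blue vertex, and we apply it to $P_2$.
\end{proof}

\subsection{The recurrence relations}\label{subsec:recurrence}
Extend every $X\in\mathcal{S}$ to the terminal states by $X_{m,0}=0$ and $X_{m,\kappa}=1$. The definition of $g$ then reads
\begin{equation}\label{eq:g}
g(X)_{k,m}=G\Big(\sum_{a=-1}^{1}p_a\big(1-X_{m,k+a}\big)\Big),\qquad k,m\in I.
\end{equation}
Indeed, the terms with $k+a\in I$ add up to the $(k,m)$ entry of $P(J-X^{\top})$, a term with $k+a=0$ is supplied by $p_{-1}\mathbf{e}_1\mathbf{1}^{\top}$, and a term with $k+a=\kappa$ vanishes. In particular $g$ maps $\mathcal{S}$ to $\mathcal{S}$. The inner occurrence of $f$ in the definition of $h$ is $g(X)^{\top}$, so
\begin{equation}\label{eq:h}
h=g\circ g.
\end{equation}

An \emph{$X$-brood} of an active vertex in state $(k,m)$ is generated as follows. Draw the number of its children from $\chi$, and draw the weights of their edges independently as in $T$. Then colour the children independently, a child in state $s$ being red with probability $X_s$ and blue otherwise. Given the number of children, they are blue independently, each with probability equal to the argument of $G$ in \eqref{eq:g}. Therefore
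\begin{equation}\label{eq:brood}
\Prob[\text{an $X$-brood of a vertex in state $(k,m)$ has no red child}]=g(X)_{k,m}.
\end{equation}

\begin{lemma}\label{lem:recurrence}
We have $g(L)=J-W$ and $g(J-W)=L$.
\end{lemma}

\begin{proof}
Consider $\mathcal{G}(i,j,T)$. Given the number of children of the root and the weights of their edges, the subtrees at these children are independent copies of $T$.

Colour a child red if the game from there is a loss for the player whose turn it is, and blue otherwise. This gives an $L$-brood, and $P_1$ wins exactly when some child is red. By \eqref{eq:brood}, $1-w_{i,j}=g(L)_{i,j}$.

Now colour a child blue if the game from there is a win for the player whose turn it is, and red otherwise. This gives a $(J-W)$-brood, and $P_1$ loses exactly when no child is red. By \eqref{eq:brood}, $\ell_{i,j}=g(J-W)_{i,j}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}
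We first turn an arbitrary fixed point into a colouring.

\begin{lemma}\label{lem:colouring}
Let $X\in\mathcal{S}$ satisfy $h(X)=X$, and let $i,j\in I$. There is a random, consistently coloured tree whose root is red with probability $X_{i,j}$ and which, with its colours erased, has the law of the game tree $T_{i,j}$.
\end{lemma}

\begin{proof}
Put $X^{(n)}=X$ for even $n$ and $X^{(n)}=g(X)$ for odd $n$. By \eqref{eq:h}, $X^{(n)}=g(X^{(n+1)})$ for every $n\geqslant 0$.

Start with a root in state $(i,j)$, coloured red with probability $X_{i,j}$. Given generations $0,\ldots,n$, let the active vertices of generation $n$ receive independent $X^{(n+1)}$-broods, \emph{conditioned} to have no red child if the parent is red, and to have some red child if the parent is blue. Terminal vertices receive no children. The resulting colouring is consistent by construction.

We show by induction on $n$ that
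\begin{enumerate}[(a)]
\item with colours erased, generations $0,\ldots,n$ have the same law as in $T_{i,j}$;
\item given these uncoloured generations, the vertices of generation $n$ are coloured independently, a vertex in state $s$ being red with probability $X^{(n)}_s$.
\end{enumerate}
Both are clear for $n=0$. Assume them for $n$, and condition on the uncoloured generations $0,\ldots,n$. An active vertex of generation $n$ in state $s$ is red with probability $X^{(n)}_s=g(X^{(n+1)})_s$. By \eqref{eq:brood}, this is exactly the probability that an unconditioned $X^{(n+1)}$-brood has no red child. So we almost surely never condition on a null event, and averaging over the colour of the parent undoes the conditioning. Since the parents' colours are independent, their broods are independent, unconditioned $X^{(n+1)}$-broods. This gives (a) and (b) for $n+1$, and the lemma follows from (a).
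\end{proof}

Part \ref{part:fixed} of the theorem is immediate from Lemma~\ref{lem:recurrence} and \eqref{eq:h}.

For \ref{part:extreme}, fix $i,j\in I$ and play the game on the tree of Lemma~\ref{lem:colouring}. Lemma~\ref{lem:strategy} gives the inclusions \eqref{eq:sandwich}, and taking probabilities gives $\ell_{i,j}\leqslant X_{i,j}\leqslant 1-w_{i,j}$.

By \ref{part:fixed} and \ref{part:extreme}, the fixed point of $h$ is unique exactly when $L=J-W$, that is, when every $d_{i,j}$ is $0$. This is \ref{part:draw}.

For \ref{part:g}, suppose first that $h$ has a unique fixed point. Then $g(L)=J-W=L$ by Lemma~\ref{lem:recurrence}. Any fixed point of $g$ is also fixed by $h=g\circ g$, so $g$ has no other. Suppose instead that $f$ has a unique fixed point. The probability $q$ that $T$ is finite satisfies $G(q)=q$, so $f$ fixes both $qJ$ and $J$, whence $q=1$. On a finite tree, backward induction shows that one of the players has a winning strategy. Thus every $d_{i,j}$ is $0$, and \ref{part:draw} returns us to the first case. \qed

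\end{document}
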